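# A sharp discrete Brunn–Minkowski inequality with a third summand, with application to spaces of polynomials

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The question treated here comes from the proof of Prékopa's integral inequality [14]. That inequality says that if $\varphi,\psi,r$ are non-negative Borel functions on the line and $r(t)\ge\varphi(\xi)\psi(\eta)$ whenever $\xi+\eta=2t$, then

$$\int r\,dt\ \ge\ \Big(\int\varphi^2\,d\xi\Big)^{1/2}\Big(\int\psi^2\,d\eta\Big)^{1/2}. \tag{1.1}$$

Prékopa derives it from an inequality for sequences, formula (2.4) of his paper. The latter is the case $n=1$, $V=\{0,1\}$, $c=2$ of

$$\sum_{z}\ \max_{x+y+v=z,\ v\in V} f(x)g(y)\ \ge\ c\,\Big(\sum_x f^2(x)\Big)^{1/2}\Big(\sum_y g^2(y)\Big)^{1/2}, \tag{1.2}$$

where $f,g$ are non-negative functions of finite support in $R^n$ and $V$ is a finite set. For indicator functions this reads $|A+B+V|\ge c\sqrt{|A||B|}$, where $|A|$ is the number of points of $A$. Following [13], we denote the best constant in this last inequality by $\beta(V)$. All summands in this paper are finite and non-empty.

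For $V\subset Z^n$, single points and large cubes show that $\beta(V)\le\min(|V|,2^n)$. The value $2^n$ is that of the continuous theory. It is reached whenever $V$ restores the Brunn–Minkowski inequality, in the sense that

$$|A+B+V|^{1/n}\ \ge\ |A|^{1/n}+|B|^{1/n}\qquad\text{for all } A,B. \tag{1.3}$$

We ask which sets can take the place of $\{0,1\}$, and how far the resulting inequalities can be improved.

The cube $V=\{0,1\}^n$ satisfies (1.3) for lattice sets. This goes back to Green and Tao [6, Lemma 2.4]; for the form given here see [9, Theorem 3.2]. The closest earlier work to ours extends it to *quasicubes*. A quasicube of dimension 0 is a point. A quasicube of dimension $j$ is the union of two quasicubes of dimension $j-1$ whose affine hulls are distinct and parallel.

**Theorem of Matolcsi, Ruzsa, Shakan and Zhelezov** [13, Theorem 2.7 and Corollary 2.12]. *If $V$ is a subset of a quasicube in $Z^n$, then $\beta(V)=|V|$. If $V$ is an $n$-dimensional quasicube, then* (1.3) *holds.*

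The connection of this theorem with Prékopa's inequality for sequences is explained in [5].

Our condition on $V$ requires no parallel hyperplanes or other additive structure. We call $V$ *$k$-determining* if no non-zero polynomial of degree at most $k$ vanishes on $V$. The basic example is the lattice simplex

$$T_k=T_k^n=\{x\in N^n:\ x_1+\dots+x_n\le k\},\qquad N=\{0,1,2,\dots\}.$$

It has $P_n(k)$ points, where for real $x$ we put

$$P_n(x)=\binom{x+n}{n}=\frac{(x+1)\cdots(x+n)}{n!},\qquad P_0=1.$$

Write $|A|=P_n(s)$ and $|B|=P_n(t)$ with real $s,t\ge0$. Our main result, Theorem 2, shows that *if $V$ is $k$-determining and $k\ge n/2$, then*

$$|A+B+V|\ \ge\ \binom{s+t+k+n}{n}. \tag{1.4}$$

Equality holds for $A=T_s$, $B=T_t$, $V=T_k$, for all integers $s,t\ge0$. For every $n\ge2$ and $k<n/2$, inequality (1.4) has counterexamples.

We deduce that *every $k$-determining set satisfies* (1.3), *and* (1.2) *with $c=2^n$, if and only if $k>n/2$.* For example, any sum of $\lfloor n/2\rfloor+1$ full-dimensional sets may serve as $V$, and this number cannot be lowered. The usual argument, which finds a parallelepiped in the sum, uses $n$ summands. For $k\le n/2$ we determine the best constant in (1.2) that is common to all $k$-determining sets up to a factor less than $1.23$, uniformly in $n$ and $k$. An example in Section 4 also disproves the linear matroid conjecture of [13].

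Other discrete forms of the Brunn–Minkowski theorem are of a different kind. Gardner and Gronchi [3] found the minimum of $|A+B|$ when $B$ is full-dimensional; for large sets of equal size their constant is linear in $n$. Van Hintum, Keevash and Tiba [8] proved $|A+B|^{1/n}\ge|A|^{1/n}+(1-\varepsilon)|B|^{1/n}$ for lattice sets when $B$ is not covered by a certain number, depending on $n$ and $\varepsilon$, of parallel hyperplanes. Functional versions are given in [7]. Sets confined to a fixed cube are treated in [1] and [4].

The proof has two parts. In Section 2 we rearrange the sets by means of lowest Taylor terms. This device is borrowed from the theory of Newton–Okounkov bodies [10], and lowest terms of exponential sums were used in interpolation by de Boor and Ron [2]. In Section 3 we remove layers from the rearranged sets, always from the set whose layer is relatively the smallest. This step was suggested by the merging of two sequences in [14]. Measuring a set by a binomial coefficient with a real argument is the idea of Lovász's form of the Kruskal–Katona theorem [11].

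**2. A rearrangement of finite sets.** Let $e_1,\dots,e_n$ be the unit vectors, and put $\sigma(x)=x_1+\dots+x_n$. A set $D\subset N^n$ is a *down-set* if $x\in D$ and $x_i\ge1$ imply $x-e_i\in D$. The *top layer* of a finite down-set consists of its points at which $\sigma$ is largest.

**Theorem 1.** *With every finite set $A\subset R^n$ one can associate a down-set $A^*$ so that the following hold.*

(i) $|A^*|=|A|$.

(ii) $A^*+B^*\subset(A+B)^*$.

(iii) *If $A$ is $k$-determining, then $T_k\subset A^*$.*

(iv) *If $|A|=P_n(s)$ with $s\ge0$, then the top layer of $A^*$ has at most $P_{n-1}(s)$ points.*

**Proof.** Order $N^n$ by the value of $\sigma$, breaking ties lexicographically. This is a well-ordering compatible with addition. For a non-zero power series $F$ in $z_1,\dots,z_n$, let $\nu(F)$ be the first exponent with a non-zero coefficient. Then

$$\nu(FG)=\nu(F)+\nu(G). \tag{2.1}$$

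For a finite-dimensional space $L$ of power series, let $\nu(L)$ be the set of values of $\nu$ on $L\setminus\{0\}$. Gaussian elimination gives a basis of $L$ on which $\nu$ takes distinct values. Every non-zero combination of this basis has one of these values. Hence

$$|\nu(L)|=\dim L. \tag{2.2}$$

Let $L(A)$ be the span of the linearly independent functions $e^{\langle a,z\rangle}$, $a\in A$, and define $A^*=\nu(L(A))$. Then (2.2) gives (i). Since $L(A)L(B)\subset L(A+B)$, (2.1) gives (ii). The space $L(A)$ is closed under differentiation, and $\nu(\partial F/\partial z_i)=\nu(F)-e_i$ if the $i$th coordinate of $\nu(F)$ is positive. Thus $A^*$ is a down-set.

The coefficient of $z^\alpha$ in $\sum_a c_ae^{\langle a,z\rangle}$ is $\sum_a c_aa^\alpha/\alpha!$. If $A$ is $k$-determining, the vectors $(a^\alpha)_{a\in A}$, $\alpha\in T_k$, are linearly independent. The coefficients of degree at most $k$ can therefore be prescribed arbitrarily, which proves (iii).

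To prove (iv), let $h_j$ be the number of points of $A^*$ with $\sigma=j$, and let $d$ be the largest $j$ with $h_j>0$. The map $(x,i)\mapsto(x-e_i,i)$, defined when $x_i\ge1$, is injective. Hence

$$jh_j=\sum_{\substack{x\in A^*\\ \sigma(x)=j}}\ \sum_{i=1}^n x_i\ \le\sum_{\substack{y\in A^*\\ \sigma(y)=j-1}}\ \sum_{i=1}^n (y_i+1)=(j-1+n)h_{j-1}.$$

Summing over $j=1,\dots,d$ we get $dh_d\le n(|A|-h_d)$. Since $A^*\subset T_d$, we have $d\ge s$. Consequently

$$h_d\le\frac{n}{d+n}|A|\le\frac n{s+n}P_n(s)=P_{n-1}(s).$$

Theorem 1 is proved.

We shall also need the fact that $T_k$ is $k$-determining. If a polynomial of degree at most $k$ vanishes on $T_k$, then all its forward differences of order at most $k$ vanish at the origin. By Newton's interpolation formula the polynomial is zero.

**3. The main theorems.** We allow any number of summands. Fix integers $m\ge1$ and $k\ge0$. For $n\ge0$ and $w\ge0$ define

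$$Q_n(w)=\frac{P_n(mw+k)}{P_n(w)},\qquad q_n(w)=\min_{0\le x\le w}Q_n(x),\qquad \kappa_n(w)=\frac{q_n(w)}{Q_n(w)}. \tag{3.1}$$

Thus $0<\kappa_n\le1$ and $\kappa_0=1$.

**Theorem 2.** *Let $n\ge1$, and let $A_1,\dots,A_m,V$ be finite non-empty sets in $R^n$, where $V$ is $k$-determining. Write $|A_i|=P_n(s_i)$ with $s_i\ge0$, and let $w$ be the arithmetic mean of $s_1,\dots,s_m$. Then*

$$|A_1+\dots+A_m+V|\ \ge\ \kappa_{n-1}(w)\,P_n(s_1+\dots+s_m+k). \tag{3.2}$$

*If $2k\ge(m-1)n$, then $\kappa_{n-1}=1$, so that*

$$|A_1+\dots+A_m+V|\ \ge\ \binom{s_1+\dots+s_m+k+n}{n}. \tag{3.3}$$

**Remark 1.** Since $T_a+T_b=T_{a+b}$, equality holds in (3.3) for $A_i=T_{s_i}$ and $V=T_k$. Thus (3.3) gives the exact minimum when the $s_i$ are integers. We do not claim this for other cardinalities.

**Remark 2.** If $2k<(m-1)n$, then (3.3) still holds as long as $Q_{n-1}$ is non-increasing on $[0,w]$. By the proof of (a) below, this is so whenever

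$$\sum_{i=1}^{n-1}\frac m{mw+k+i}\ \le\ \sum_{i=1}^{n-1}\frac1{w+i}.$$

**Remark 3.** For $n=1$, $m=2$, $k=0$, inequality (3.2) is the familiar bound $|A+B|\ge|A|+|B|-1$. This is the fact behind the rearrangement step (2.8) of [14].

**Proof of Theorem 2.** We begin with four properties of the polynomials $P_n$, $n\ge1$. Each of them maps $[-1,\infty)$ increasingly onto $[0,\infty)$ and satisfies

$$P_n(x)-P_n(x-1)=P_{n-1}(x). \tag{3.4}$$

For $x>-1$ put $S_j=\sum_{i=1}^n(x+i)^{-j}$ and $H=P_n/P_n'=1/S_1$. By Cauchy's inequality,

$$H''=\frac{2(S_2^2-S_1S_3)}{S_1^3}\le0,$$

so $H$ is concave. Moreover $nH(x)=x+\frac12(n+1)+o(1)$ as $x\to\infty$.

(a) *The function $\kappa_n$ is non-increasing. If $2k\ge(m-1)(n+1)$, then $Q_n$ is non-increasing with limit $m^n$, and $\kappa_n=1$. Otherwise $Q_n(x)<m^n$ for all large $x$.*

Indeed, $(\log Q_n)'(x)=m/H(mx+k)-1/H(x)$ has the sign of

$$D(x)=mH(x)-H(mx+k).$$

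By concavity, $D'(x)=m[H'(x)-H'(mx+k)]\ge0$ for $x\ge0$. Hence there is an $x_0\in[0,\infty]$ such that $Q_n$ is non-increasing before $x_0$ and non-decreasing after it. The function $\kappa_n(w)$ equals 1 up to $x_0$ and $Q_n(x_0)/Q_n(w)$ afterwards, so it is non-increasing.

As $x\to\infty$ we have $Q_n(x)\to m^n$ and

$$nD(x)\to\tfrac12(m-1)(n+1)-k.$$

If this limit is at most 0, then $D\le0$ everywhere. If it is positive, then $Q_n$ is ultimately strictly increasing. This proves (a).

(b) *We have $\kappa_n\le\kappa_{n-1}$.*

If $k>(m-1)n$, then $\kappa_{n-1}=1$, by (a) when $n\ge2$ and by definition when $n=1$. If $k\le(m-1)n$, the quotient

$$\frac{Q_n(x)}{Q_{n-1}(x)}=\frac{mx+k+n}{x+n}$$

is non-decreasing. Thus $Q_n(x)/Q_n(w)\le Q_{n-1}(x)/Q_{n-1}(w)$ for $0\le x\le w$, and we take the minimum over $x$.

(c) *Let $0<\tau\le1$ and $s_i,t_i\ge0$. If $P_n(t_i)\ge\tau P_n(s_i)$ for $i=1,\dots,m$, then $P_n(\bar t)\ge\tau P_n(\bar s)$, where the bar denotes the arithmetic mean.*

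For $\ell\ge0$ define $x_i(\ell)>-1$ by $P_n(x_i(\ell))=e^{-\ell}P_n(s_i)$. Then $x_i'=-H(x_i)$, and the concavity of $H$ gives

$$\frac d{d\ell}\log P_n(\bar x)=-\frac{H(x_1)+\dots+H(x_m)}{mH(\bar x)}\ge-1.$$

Hence $P_n(\bar x(\ell))\ge e^{-\ell}P_n(\bar s)$. When $e^{-\ell}=\tau$ we have $t_i\ge x_i(\ell)$, and (c) follows.

(d) *Let $s,b\ge0$ and $0\le\tau\le1$, and define $s'\ge-1$ by $P_n(s')=P_n(s)-\tau P_{n-1}(s)$. Then*

$$P_n(s'+b)\ge P_n(s+b)-\tau P_{n-1}(s+b).$$

Define $\Psi$ on $[0,\infty)$ by $\Psi(P_n(x))=P_n(x+b)$, $x\ge-1$. By Rolle's theorem the zeros $-r_1,\dots,-r_{n-1}$ of $P_n'$ are real and less than $-1$. Therefore

$$\Psi'(P_n(x))=\frac{P_n'(x+b)}{P_n'(x)}=\prod_{j=1}^{n-1}\Big(1+\frac b{x+r_j}\Big)$$

is non-increasing, and $\Psi$ is concave. By (3.4), $P_n(s')=(1-\tau)P_n(s)+\tau P_n(s-1)$. Applying $\Psi$ and using (3.4) again, we obtain (d).

We now prove (3.2) by induction on $n$ and, for fixed $n$, by induction on $|A_1|+\dots+|A_m|$. By Theorem 1,

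$$|A_1+\dots+A_m+V|\ge|A_1^*+\dots+A_m^*+T_k|.$$

We may therefore replace $A_i$ by $A_i^*$ and $V$ by $T_k$, keeping the notation $A_i$ for the new sets. Put

$$C=A_1+\dots+A_m+T_k,\qquad u=mw+k.$$

If every $A_i$ is a single point, both sides of (3.2) equal $P_n(k)$. Suppose this is not the case. Let $B_i$ be the top layer of $A_i$, and set

$$\tau_i=\frac{|B_i|}{P_{n-1}(s_i)},\qquad\tau=\min_i\tau_i.$$

By Theorem 1 (iv) we have $0<\tau_i\le1$. If $A_i$ is a single point, then $\tau_i=1$. So the minimum is attained by a set having more than one point, say by $A_1$. Then $A_1\setminus B_1$ contains the origin and is not empty. Let $E$ be the top layer of $T_k$, and consider the subsets

$$C'=(A_1\setminus B_1)+A_2+\dots+A_m+T_k,\qquad C''=B_1+\dots+B_m+E$$

of $C$. They are disjoint, because $\sigma$ takes its maximum over $C$ at every point of $C''$ and at no point of $C'$.

To estimate $C'$, write $|A_1\setminus B_1|=P_n(s_1')$, so that $P_n(s_1')=P_n(s_1)-\tau P_{n-1}(s_1)$. The mean $w'$ of $s_1',s_2,\dots,s_m$ is at most $w$. We apply the inner induction hypothesis, then the monotonicity of $\kappa_{n-1}$ and (d) with $b=u-s_1$. This gives

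$$|C'|\ \ge\ \kappa_{n-1}(w')P_n(s_1'+u-s_1)\ \ge\ \kappa_{n-1}(w)\,[P_n(u)-\tau P_{n-1}(u)]. \tag{3.5}$$

For the other part we claim that

$$|C''|\ \ge\ \tau\,\kappa_{n-1}(w)\,P_{n-1}(u). \tag{3.6}$$

If $n=1$, both sides equal 1. Let $n\ge2$. Deleting the last coordinate is a linear map which is injective on each hyperplane $\sigma=\text{const}$, and it carries $E$ onto $T_k^{n-1}$. We may thus apply the theorem in dimension $n-1$ to the images of $B_1,\dots,B_m,E$.

Write $|B_i|=P_{n-1}(t_i)$. From $\tau\le\tau_i\le1$ we get

$$0\le t_i\le s_i,\qquad P_{n-1}(t_i)\ge\tau P_{n-1}(s_i).$$

In particular $\bar t\le w$. Using in turn the induction hypothesis, (b), and (c) together with the monotonicity of $q_{n-1}$, we find

$$\begin{aligned}|C''|&\ge\kappa_{n-2}(\bar t)\,P_{n-1}(m\bar t+k)\\ &\ge\kappa_{n-1}(\bar t)\,P_{n-1}(m\bar t+k)=q_{n-1}(\bar t)\,P_{n-1}(\bar t)\\ &\ge q_{n-1}(w)\,\tau P_{n-1}(w)=\tau\,\kappa_{n-1}(w)\,P_{n-1}(u).\end{aligned}$$

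This is (3.6). Adding (3.5) and (3.6) we obtain (3.2). Finally, if $2k\ge(m-1)n$, then $\kappa_{n-1}=1$, by (a) when $n\ge2$ and by definition when $n=1$. Theorem 2 is proved.

**Theorem 3.** *Under the conditions of Theorem 2, put $c=\inf_{x\ge0}Q_n(x)$. Then*

$$|A_1+\dots+A_m+V|^{1/n}\ \ge\ \frac{c^{1/n}}m\,\big(|A_1|^{1/n}+\dots+|A_m|^{1/n}\big). \tag{3.7}$$

*If $2k\ge(m-1)(n+1)$, then $c=m^n$, so that*

$$|A_1+\dots+A_m+V|^{1/n}\ \ge\ |A_1|^{1/n}+\dots+|A_m|^{1/n}. \tag{3.8}$$

**Proof.** By (3.2) and (b), the number of points in the sum is at least

$$\kappa_n(w)P_n(mw+k)=q_n(w)P_n(w)\ge cP_n(w).$$

The function $P_n^{1/n}$ is a geometric mean of positive affine functions on $[0,\infty)$, hence concave. This gives (3.7). The last assertion follows from (a).

**Theorem 4.** *Let $V\subset R^n$ be finite and $k$-determining. Then* (1.2) *holds for all non-negative functions $f,g$ of finite support, with*

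$$c=c_{n,k}=\inf_{x\ge0}\ \prod_{i=1}^n\frac{2x+k+i}{x+i}. \tag{3.9}$$

*If $k>n/2$, then $c_{n,k}=2^n$.*

**Proof.** We pass from sets to functions through level sets, as in [14] and [13, Theorem 8.6]. Let $h(z)$ be the maximum on the left of (1.2), and put

$$\varphi^2(\xi)=2e^{-2\xi}\,|\{f>e^{-\xi}\}|,\qquad \psi^2(\eta)=2e^{-2\eta}\,|\{g>e^{-\eta}\}|,$$

$$r(t)=2e^{-2t}\,|\{h>e^{-2t}\}|.$$

The integrals of these three functions are $\sum f^2$, $\sum g^2$ and $\sum h$. If $\xi+\eta=2t$, then

$$\{h>e^{-2t}\}\supset\{f>e^{-\xi}\}+\{g>e^{-\eta}\}+V.$$

By (3.7) with $m=2$ and the inequality of the arithmetic and geometric means, $r(t)\ge c_{n,k}\varphi(\xi)\psi(\eta)$. This is also true, trivially, when one of the level sets of $f,g$ is empty. Now apply (1.1) to $r/c_{n,k}$. The value of $c_{n,k}$ for $k>n/2$ is given by Theorem 3.

**4. Examples, and sharpness of the conditions.** We first give three kinds of sets which satisfy (1.3) by Theorem 3. In all three, $k=\lfloor n/2\rfloor+1$.

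The first is the simplex $T_k$. It contains only $(\frac12+o(1))2^n$ of the points of $\{0,1\}^n$. For $n=3$ it contains no three-dimensional quasicube at all. Indeed, $T_2^3$ consists of the four vertices and the six edge midpoints of a tetrahedron. After any two of these points are deleted, some edge still carries three points. A quasicube has no three collinear points, as one sees by induction.

The second is a set in general position. Consider lists of $P_n(k)$ lattice points. Those which are not $k$-determining, or which have $n+1$ points on a hyperplane, are zeros of a non-zero polynomial in the coordinates, namely a product of determinants. Thus almost every list has neither defect. Such a set meets any quasicube of $Z^n$ in at most $2n$ points, since a quasicube lies on two hyperplanes. The quasicube theorem, applied to its subsets, gives at best $\beta(V)\ge2n$, whereas Theorem 3 gives $\beta(V)=2^n$. The number of points used is

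$$P_n(k)\le3^{n+k}/2^n<3\cdot2.6^n,$$

and no set satisfying (1.3) has fewer than $2^n$.

The third is a sum $V=V_1+\dots+V_k$ in which no $V_j$ lies in a hyperplane. Such a sum is $k$-determining for every $k$, by induction. For suppose that a non-zero polynomial $p$ of degree at most $k$ vanishes on it. Then $p$ is not constant. Since the differences of points of $V_k$ span $R^n$, there are $v,v'\in V_k$ for which $p(x+v)-p(x+v')$ is not the zero polynomial. This difference has degree at most $k-1$ and vanishes on $V_1+\dots+V_{k-1}$, a contradiction.

We now let $k$ be arbitrary again, and show how little room there is for improving the results of Section 3.

**Theorem 5.** *Let $V=T_k^n$.*

(i) *If $2k<(m-1)(n+1)$, then* (3.8) *fails for suitable $A_1=\dots=A_m$. In particular, $\beta(T_k)<2^n$ for $k\le n/2$.*

(ii) *If $n\ge2$ and $2k<(m-1)n$, then* (3.3) *fails for suitable $A_1=\dots=A_m$.*

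(iii) *For all $n\ge1$ and $k\ge0$,*

$$c_{n,k}\ \le\ \beta(T_k)\ \le\ e^{\pi^2/48}\,c_{n,k}\ <\ 1.23\,c_{n,k}.$$

**Proof.** If every $A_i$ equals $T_a$, the sum has $Q_n(a)|T_a|$ points. Under the hypothesis of (i), property (a) gives $Q_n(a)<m^n$ for large integers $a$. This proves (i).

Under the hypothesis of (ii), property (a) provides an integer $a$ with $Q_{n-1}(a)<m^{n-1}$. Let every $A_i$ be the prism $A=T_a^{n-1}\times\{0,\dots,M\}$. The sum is contained in $T_{ma+k}^{n-1}\times\{0,\dots,mM+k\}$. Hence

$$\limsup_{M\to\infty}\frac{|A_1+\dots+A_m+T_k|}{|A|}\le mQ_{n-1}(a)<m^n.$$

If $|A|=P_n(s)$, the right-hand side of (3.3) divided by $|A|$ is $Q_n(s)$, which tends to $m^n$. This proves (ii).

The lower bound in (iii) is contained in Theorem 4. For the upper bound take $m=2$. The sets $A=B=T_a$ show that $\beta(T_k)\le Q_n(a)$ for every integer $a\ge0$. Since $\log P_n(2x+k)$ is concave,

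$$(\log Q_n)''(x)\le\sum_{i=1}^n\frac1{(x+i)^2}\le\frac{\pi^2}6\qquad(x\ge0).$$

On each interval $[a,a+1]$ the function $\log Q_n$ therefore lies at most $\frac18\cdot\frac{\pi^2}6$ below its chord. Thus $Q_n(x)\ge e^{-\pi^2/48}\beta(T_k)$ for all $x\ge0$, and (iii) follows.

We have not found a formula for the exact value of $\beta(T_k)$ in the range $k\le n/2$.

The last example shows that our condition on $V$ is not necessary for (1.3). It also shows that no criterion in terms of affine dependences alone can be both necessary and sufficient. Let $n\ge3$, $M=2^n$, and

$$U=T_1^{n-1}\times\{1,\dots,M\},\qquad X=\{je_i:\ 1\le i\le n,\ 1\le j\le M\}.$$

Both sets consist of $M$ points on each of $n$ lines. In either set, a subset meeting exactly $r$ of the lines has affine dimension $r-1$ if it has one point on each of them, and dimension $r$ otherwise. A bijection taking lines to lines therefore preserves the dimension of every subset. Taking for $A=B$ a long segment in the direction $e_n$, we find $\beta(U)\le2n$.

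On the other hand, $L(X)$ contains $e^{z_i}(e^{z_i}-1)^j$ for $0\le j<M$, so $X^*$ contains the points $je_i$ for these $j$. Given $A$ and $B$, let $C=A^*+B^*$, which is a down-set. Let $C_I$ be its image after deleting the coordinates in $I$, and let $\mu=\max_i|C_{\{i\}}|$. Adding $\{0,e_i\}$ to a down-set lengthens each of its lines in the direction $e_i$ by one point. Repeated use of this fact gives

$$|A+B+X|\ \ge\ |C|+(M-1)\mu\ \ge\sum_{I\subset\{1,\dots,n\}}|C_I|\ =\ |A^*+B^*+\{0,1\}^n|.$$

By the result for the cube quoted in Section 1, $X$ satisfies (1.3), although it lies on the quadric $x_1x_2=0$. Thus $\beta(X)=2^n>2n\ge\beta(U)$. The linear matroid conjecture [13, Conjecture 2.10] asserts, in particular, that a bijection preserving the dimensions of all subsets preserves $\beta$. It is therefore false in every dimension $n\ge3$.

**5. Application to spaces of polynomials.** Let $K$ be any field, and let $\Pi_k$ be the space of polynomials of degree at most $k$ in $K[z_1,\dots,z_n]$. The product of linear spaces of polynomials means the span of the products of their elements.

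Let $W_1,\dots,W_m$ be non-zero finite-dimensional spaces of polynomials, with $\dim W_i=P_n(s_i)$ and $s_i\ge0$. Relations (2.1) and (2.2) hold over $K$, and $\nu(\Pi_k)=T_k$. Hence

$$\nu(W_1\cdots W_m\Pi_k)\supset\nu(W_1)+\dots+\nu(W_m)+T_k.$$

Theorem 2 now gives

$$\dim(W_1\cdots W_m\Pi_k)\ \ge\ \binom{s_1+\dots+s_m+k+n}{n}\qquad\text{if }\ 2k\ge(m-1)n. \tag{5.1}$$

For $m=1$ there is no restriction on $k$, and (5.1) is the known real-parameter form of Macaulay's bound [12] for the growth of an ideal.

For $m=2$ we obtain the corresponding bound for a product of ideals. Let $I,J$ be homogeneous ideals of $K[z_0,\dots,z_n]$. Suppose that their components $I_a$ and $J_b$, of degrees $a$ and $b$, are non-zero and have dimensions $P_n(s)$ and $P_n(t)$ with $s,t\ge0$. Setting $z_0=1$ is injective on forms of a fixed degree, so (5.1) yields

$$\dim(IJ)_{a+b+k}\ \ge\ \binom{s+t+k+n}{n}\qquad\text{for }\ k\ge n/2. \tag{5.2}$$

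Equality holds when $I$ and $J$ are the $a$th and $b$th powers of the ideal $(z_0,\dots,z_n)$. For $n\ge2$ the bound $n/2$ cannot be lowered, as is shown by homogenizing the monomials whose exponents form the prisms of Theorem 5.
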